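# Optimal Black-Box Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well agreement on unlabeled data can be optimized by repeated calls to a supervised learner. Fix the numbers of views and labels, and any Lipschitz criterion computed from the joint distribution of predictions and seed labels. Given an agnostic learner for each view, a greedy voting algorithm attains a guarantee that holds for every distribution. At all but countably many values of the optimum, no black-box method can improve the guarantee without exponentially many calls. It follows that a weak seed can be turned into an accurate classifier whenever disagreement bounds error within some factor $K$, provided the learners' classes contain rules that are good enough relative to the seed. For two labels and $K\ge2$, this proviso cannot be relaxed for black-box methods.

## 1 Overview

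A bootstrapping algorithm starts from a few seed rules, labels data with them, trains on the result, and repeats. The algorithms of (Yarowsky, 1995) and (Blum and Mitchell, 1998) are both loops around a supervised learner. The question addressed here is what such a loop can accomplish.

The usual answer appeals to agreement. If two views are independent given the label, then nontrivial rules that agree are accurate, up to renaming the labels (Dasgupta et al., 2001). Abney (2002) found that independence fails on named-entity data and showed that a weaker assumption gives the same conclusion. He also proposed the Greedy Agreement Algorithm, which grows a list of voting rules for each view. One step of the explanation is missing: nothing shows that this search, or the related search of (Collins and Singer, 1999), finds rules that agree well.

Later work supplies the step in special cases. Balcan et al. (2004) replace independence by expansion, but require an error-free seed and learners that never err when confident. Blum and Mansour (2017) handle weakly dependent views for linear separators with a margin and centered data. Frei et al. (2022) analyze self-training in certain mixture models. The general bounds of (Wei et al., 2021) and (Lang et al., 2024) apply to a classifier with good consistency, but give no efficient way to find one.

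I prove three results for arbitrary rule classes.

**An algorithm.** The Greedy Voting Algorithm uses an agnostic learner for each view and assumes nothing about the dependence between views. If the best rules in the learners' classes have cost $c$, it finds rules of cost at most $\alpha(c+\epsilon)+\epsilon$ with polynomially many calls. The curve $\alpha$ depends only on the criterion. It measures the gap between full conditional independence and a form of *precision independence*, the assumption that Abney introduced to analyze the Yarowsky algorithm. For agreement between views and with seeds there is no gap, provided that there are two labels or that rules may abstain at half price.

**A matching lower bound.** A method that reaches classes of $2^d$ rules only through training and evaluation cannot guarantee cost $\alpha(c)-\epsilon$ with $2^{d/2}$ calls. No complexity assumption is needed.

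**A threshold for seeds.** Take two labels, and suppose that the first class contains the target. Let disagreement bound error within a factor $K$, let some second-view rule disagree with the target at rate $\delta$, and let the seed have advantage $\gamma$. If $K\delta<\gamma$, the algorithm achieves any error above $K\delta\gamma/(\gamma-K\delta)$. If $K\delta=\gamma$ and $K\ge2$, there are problems on which no efficient black-box method improves on the seed. The positive result extends, with a factor of two, to any number of labels.

Several tools are borrowed. The convergence argument is that of (Blackwell, 1956), and random relabeling comes from agnostic boosting (Kalai and Kanade, 2009; Feldman, 2010). Learners have been used to optimize over mixtures of classifiers in work on fairness (Agarwal et al., 2018; Jung et al., 2021). On an explicitly given graph, two-label seeded agreement is a minimum cut problem (Blum and Chawla, 2001; Andersen and Lang, 2008). The pattern of one relaxation being optimal for a whole family of problems follows (Raghavendra and Steurer, 2009) and, most closely, (Yoshida, 2011). To my knowledge, the characterization of reductions to supervised learning and the seed threshold are new.

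## 2 Problem Setting and Notation

An instance is a random tuple $X=(X_1,\dots,X_r,Z)$. The $X_i$ are the views. The variable $Z$ takes finitely many values and records whatever the seed rules say. There is a set $\mathcal L$ of $k\ge2$ labels. When rules may abstain, $\perp$ counts as one of the labels. We write $\mathbf 1_\ell$ for the unit vector of label $\ell$.

A rule for view $i$ maps $X_i$ to a label, possibly using coins of its own. For each view there is a class $\mathcal H_i$ of deterministic rules.

**Definition 1** *A* criterion *consists of a statistic $\phi(z,a_1,\dots,a_r)\in[0,1]^m$ and a Lipschitz function $\Phi:[0,1]^m\to[0,1]$. The* profile *of a tuple of rules $F=(F_1,\dots,F_r)$ is*

$$s(F)=E\,\phi(Z,F_1(X_1),\dots,F_r(X_r)),$$

*and its* cost *is $\Phi(s(F))$. The criterion is* linear *if $m=1$ and $\Phi$ is the identity.*

Profile and cost are defined in the same way for any tuple of random labels. We write $c^*$ for the infimum of the cost over $\mathcal H_1\times\dots\times\mathcal H_r$.

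A criterion makes no use of true labels. A weighted average of disagreement between views and disagreement with seeds is a linear criterion. The profile may also be the whole contingency table of the predictions. Abney's cost is therefore a criterion, once its ratios are capped and their denominators kept away from zero.

**Definition 2** *An* agnostic learner *for view $i$ receives $\xi,\beta>0$ and independent examples $(X_i,W)$, where $X_i$ has its usual distribution and $W$ is any random label. With probability at least $1-\beta$ it returns a deterministic rule $h$ such that*

$$\Pr[h\ne W]\le\inf_{F\in\mathcal H_i}\Pr[F\ne W]+\xi .$$

The rule $h$ need not belong to $\mathcal H_i$, and the learner need only work for the one distribution of $X_i$. For a finite class, minimizing training error on $O(\log(|\mathcal H_i|/\beta)/\xi^2)$ examples suffices. A general theory cannot ask for less, because optimizing the criterion $\Pr[F_1\ne Z]$ is itself agnostic learning. Running times below exclude the time spent inside the learners and their rules.

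## 3 Two Kinds of Independence

Suppose that each view has been reduced to one of finitely many values, such as a tally of votes.

**Definition 3** *A* sketch *$I$ is a joint distribution of finite-valued variables $V=(V_1,\dots,V_r)$ and $Z$. A* labeling *of $I$ is a tuple of random labels $A=(A_1,\dots,A_r)$, jointly distributed with $(V,Z)$. It is* precision independent *if, for all $i$ and $\ell$,*

$$\Pr[A_i=\ell\mid V,Z]=\Pr[A_i=\ell\mid V_i].$$

*It is* fully independent *if, in addition, $A_1,\dots,A_r$ are mutually independent given $(V,Z)$.*

The first condition has the form of Abney's precision independence. The precision of the rule "if $V_i=v$ then $A_i=\ell$" is unchanged when we restrict attention to instances selected by the other views or by the seeds.

A fully independent labeling is one that the views can produce separately. Each applies a *decoder*, that is, a possibly randomized map from $V_i$ to a label.

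**Definition 4** *Let $\mathrm{rel}(I)$ be the least cost of a precision independent labeling of $I$, and let $\mathrm{opt}(I)$ be the least cost of a fully independent one. The* gap curve *of the criterion is*

$$\alpha(c)=\sup\{\mathrm{opt}(I):\mathrm{rel}(I)\le c\}.$$

Both minima exist by compactness. We consider only values of $c$ for which the set is nonempty. For a linear criterion, $\mathrm{rel}(I)$ is the value of the basic linear programming relaxation of the problem of choosing decoders.

For example, let $V_1,V_2,Z$ be constant, and let $A_1=A_2$ be a fair coin. This labeling is precision independent, balanced, and in perfect agreement. No fully independent labeling of the sketch is both balanced and in perfect agreement.

## 4 Where Greedy Agreement Stalls

A small example shows why a new algorithm is needed. Let the true label $Y$ be a fair bit. Let $U_1,U_2$ be bits independent of $Y$, each equal to 1 with probability $.2$, that differ with probability $.002$. View $i$ is $(Y,U_i)$, and its seed rule casts one vote for $Y\oplus U_i$. Each view determines the label, but the seeds share nearly all of their errors.

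Training either view on the other's predictions returns its own seed. The Greedy Agreement Algorithm does no better. Its initial cost is $.002/.498$. One added vote cannot reverse a prediction without first producing a tie, and a tie leaves at least a tenth of the instances unlabeled in one view. The algorithm charges at least $.05$ for that, so the predictions never change and the error stays at $.2$.

The remedy is to give credit for votes before they change any prediction.

## 5 The Greedy Voting Algorithm

Like Abney's algorithm, ours builds a list of rules for each view, with one vote per entry. For a list $h^1,\dots,h^T$, the *tally* at $x_i$ is

$$p_i(x_i)=\frac1T\sum_{t=1}^T\mathbf 1_{h^t(x_i)}.$$

Figure 1 shows one run. In each round a function $b$, which sees the whole instance, requests a label from each view. The vector $R_i(x)\in\mathbb R^{\mathcal L}$ counts the labels requested of view $i$ minus the votes it has cast. The vector $R_0\in\mathbb R^m$ records how far the requests have strayed from a target profile $\tau$.

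```
Input: target profile τ, number of rounds T
R_0 = 0, and R_i(x) = 0 for every view i
repeat T times
   estimate R_0 by a vector R' with ||R' - R_0||_1 ≤ 1
   b(x) = the first tuple a minimizing
             <R', φ(z,a)> + Σ_i R_i(x)[a_i]
   for each view i
      train h_i on fresh examples (X_i, W), where
             Pr[W = l | X] = (1 + R_i(X)[l]/T) / k
      append h_i to list i
   for each view i
      add 1 to R_i(x)[b_i(x)]
      subtract 1 from R_i(x)[h_i(x_i)]
   add s(b) - τ to R_0
```

Figure 1: The Greedy Voting Algorithm

The coordinates of $R_i(x)$ lie in $[-T,T]$ and sum to zero, so $W$ has a valid distribution. The functions $R_i$ and $b$ are evaluated on an instance by replaying the earlier rounds. The vector $R_0$ is never stored. It is the expectation of a computable function bounded by $T$, and is estimated from fresh instances.

The full algorithm sets

$$C=m+4r+4,\qquad T=\lceil 9krC/\epsilon^2\rceil,\qquad \xi=1/(kT),$$

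and makes one run for each $\tau\in[0,1]^m$ whose coordinates are multiples of $1/(mT)$.

**Theorem 1** *Fix $r$ and $m$, and suppose each view has an agnostic learner. With probability at least $1-\beta$ the following holds. For every $F^*\in\mathcal H_1\times\dots\times\mathcal H_r$, some run produces tallies $p_1,\dots,p_r$ for which there exist random labels $A$ with*

$$\Pr[A_i=\ell\mid X]=p_i(X_i)[\ell],\qquad \|s(A)-s(F^*)\|_\infty\le\epsilon. \tag{1}$$

*The number of calls to the learners, the number of further instances, and the time per instance are polynomial in $k$, $1/\epsilon$ and $\log(1/\beta)$.*

*Proof.* Divide the failure probability among all calls and estimates. By Hoeffding's inequality, polynomially many instances suffice for each estimate. Assume that all succeed, and consider a run with $\|\tau-s(F^*)\|_1\le1/T$. We track

$$\Psi=\|R_0\|_2^2+\sum_iE\|R_i(X)\|_2^2 .$$

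One round increases $\Psi$ by at most $2\Gamma+m+2r$, where, using the values at the start of the round,

$$\Gamma=\langle R_0,s(b)-\tau\rangle+\sum_iE\big(R_i[b_i]-R_i[h_i]\big).$$

We write $\Gamma$ as the sum of four terms and bound each:

$$\begin{aligned}
\langle R',s(b)-s(F^*)\rangle+\sum_iE\big(R_i[b_i]-R_i[F_i^*]\big)&\le0,\\
\sum_iE\big(R_i[F_i^*]-R_i[h_i]\big)&\le r,\\
\langle R_0-R',s(b)-s(F^*)\rangle&\le1,\\
\langle R_0,s(F^*)-\tau\rangle&\le1 .
\end{aligned}$$

The first holds because $F^*(x)$ is among the tuples over which $b(x)$ minimizes. For the second, any rule $h$ has $\Pr[h=W]=1/k+E\,R_i[h]/(kT)$, so the learner's guarantee gives $E\,R_i[h_i]\ge E\,R_i[F_i^*]-1$. The third follows from the accuracy of $R'$, and the fourth from $\|R_0\|_\infty\le T$.

Thus $\Gamma\le r+2$, and at the end of the run $\Psi\le CT$.

Let $B$ be the request $b(X)$ made in a uniformly random round. Then $s(B)-\tau=R_0/T$, which has norm at most $\sqrt{C/T}$. Given $X$, the distribution of $B_i$ is $p_i(X_i)+R_i(X)/T$. By a maximal coupling, change $B_i$ into a label $A_i$ with distribution exactly $p_i(X_i)$. By the Cauchy–Schwarz inequality, the probability that any label changes is at most

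$$\sum_i\frac{E\|R_i\|_1}{2T}\le\frac12\sqrt{krC/T}.$$

Hence

$$\|s(A)-s(F^*)\|_\infty\le\frac12\sqrt{krC/T}+\sqrt{C/T}+\frac1T\le3\sqrt{krC/T}\le\epsilon.\qquad\blacksquare$$

The labels $A$ are precision independent with respect to the tallies. So precision independence is here a product of the algorithm, and no longer an assumption about the data. It remains to decode.

**Theorem 2** *Fix a criterion, and suppose each view has an agnostic learner. For every distribution, greedy voting followed by a search for decoders yields, with probability at least $1-\beta$, rules of cost at most*

$$\alpha(c^*+\epsilon)+\epsilon .$$

*The numbers of calls and of further instances are polynomial in $1/\epsilon$ and $\log(1/\beta)$. The search takes time exponential in a polynomial in $1/\epsilon$, independent of the view spaces and the classes.*

*Proof.* Choose $F^*$ of cost at most $c^*+\epsilon/2$. Apply theorem 1 with an accuracy $\epsilon'$ that is a small multiple of $\epsilon$, depending on the Lipschitz constant of $\Phi$.

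Each run defines a sketch $I$ with $V_i=p_i(X_i)$. For the run in theorem 1, equation (1) gives a precision independent labeling of cost at most $c^*+\epsilon$. For that run, therefore, $\mathrm{opt}(I)\le\alpha(c^*+\epsilon)$.

Each $V_i$ has at most $(T+1)^k$ values. So polynomially many fresh instances estimate every sketch within $\epsilon'$ in total variation, and thereby estimate the profiles of all decoders at once. Search all runs, and all decoders whose probabilities lie on a grid of mesh at most $\epsilon'/(kr)$, for the least estimated cost. Rounding and estimation lose $O(\epsilon')$. ∎

For the agreement criterion of section 8, the search will take polynomial time.

## 6 The Limits of Black-Box Bootstrapping

We now show that the curve in theorem 2 cannot be improved. Let each class be an indexed family $h_{i,1},\dots,h_{i,N}$, with $N=2^d$.

**Definition 5** *A* bootstrapper *is a randomized algorithm that reaches the classes through two kinds of call. An* evaluation *returns $h_{i,j}(x)$ for any chosen $i,j,x$. A* training call *submits any finite list of weighted, labeled points of view $i$, and returns the least index $j$ that minimizes weighted error.*

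*The output is a rule for each view, and these rules may also make calls. The bootstrapper has* budget *$Q$ if it always draws at most $Q$ instances, makes at most $Q$ calls in training, and makes at most $Q$ calls when its rules are applied to one instance.*

Computation between calls is unlimited. Greedy voting is a bootstrapper with budget polynomial in $d$ and $1/\epsilon$.

The next theorem says that any precision independent labeling can be hidden in a class.

**Theorem 3** *Fix a sketch with a precision independent labeling $A$, and fix $\epsilon>0$. For all large $d$ and every bootstrapper with budget $2^{d/2}$, there is a problem with the following properties.*

*(a) Each class has at most $2^d$ rules. View $i$ is $X_i=(V_i,M_i)$, where $M_i$ is a tag of $3d$ bits. For some $F_i^*\in\mathcal H_i$, setting $A_i=F_i^*(X_i)$ gives $(V,Z,A)$ the prescribed distribution. Given $(V,Z,A)$, the tags are independent, and the distribution of $M_i$ depends only on $(V_i,A_i)$.*

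*(b) With probability at least $1-\epsilon$, the output rules $F$ are such that $(V,Z,A,F(X))$ is within $\epsilon$ in total variation of $(V,Z,A,B)$, where each $B_i$ is produced from $V_i$ alone by some decoder.*

*This remains true if the bootstrapper may request $d/4$ bits of the labels $A$ of its training instances.*

*Proof.* Write $p_{i,v}$ for the distribution of $A_i$ given $V_i=v$. We choose the problem at random.

View the class $\mathcal H_i$ as a table with $N$ rows. Draw all entries $h_{i,j}(v,w)$ independently from $p_{i,v}$, where $w$ ranges over the $N^3$ tags. Choose independent uniform indices $J_1,\dots,J_r$, and let $F_i^*$ be row $J_i$, the *planted* row.

To generate an instance, draw $(V,Z,A)$. Then draw each $M_i$ uniformly from the tags $w$ with $F_i^*(V_i,w)=A_i$. With probability $1-o(1)$ all the tag sets needed are nonempty, and then (a) holds. All limits are as $d\to\infty$, uniformly in the bootstrapper.

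Let $Q=\lfloor2^{d/2}\rfloor$. The *real experiment* draws the problem, trains on $Q$ instances, and applies the output rules to $d$ fresh test instances. It makes at most $(d+1)Q$ calls.

*Step 1: the instances may be drawn first.* In the *ideal experiment*, we draw $(V,Z,A)$ for all $Q+d$ instances and give them independent uniform tags. We then draw the tables and indices. Finally, for each instance and view, we overwrite $h_{i,J_i}(V_i,M_i)$ with $A_i$. If a point occurs twice, its first occurrence is used.

In the ideal experiment the tags are distinct with probability $1-o(1)$. Let $\hat p_{i,v}(\ell)$ be the fraction of tags to which the planted row assigns $\ell$ at $v$. For an outcome with distinct tags and nonempty tag sets, the ratio of real to ideal probability is

$$\prod_{\text{instances}}\ \prod_i\frac{p_{i,V_i}(A_i)}{\hat p_{i,V_i}(A_i)} .$$

Before overwriting, each $\hat p$ has standard deviation at most $N^{-3/2}$. Overwriting moves it by at most $(Q+d)/N^3$. By Chebyshev's inequality, every $\hat p$ is within $1/N$ of $p$ with probability $1-o(1)$. The nonzero values of $p$ are fixed and the product has $O(\sqrt N)$ factors, so the ratio is $1+o(1)$. The two experiments are thus within $o(1)$ in total variation. We work in the ideal one.

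*Step 2: no planted row is touched.* A call *touches* a row if it evaluates that row or returns its index. For $S\subseteq\{1,\dots,r\}$, let $\mathcal R_S$ be the execution, on the same instances and coins, in which the planted rows of the views outside $S$ are deleted. Training ignores a deleted row, and evaluating it returns a fixed label.

For the moment, answer the label requests from a fixed string of bits. Fix $i$. Condition on the values $(V,Z,M)$ of all instances, on the coins, on the indices $J_1,\dots,J_r$, and on the unplanted rows of the other tables.

The overwritten entries of table $i$ come from different instances. By precision independence, each still has distribution $p_{i,V_i}$. So table $i$ has exactly its original distribution, whatever we conditioned on. It follows that $J_i$ is independent of everything that determines $\mathcal R_{\{i\}}$. That execution touches row $J_i$ of table $i$ with probability at most $(d+1)Q/N$.

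Now suppose the full execution touches a planted row, and does so first in view $i$. Deleting a row does not change a training call that did not return it. So $\mathcal R_{\{i\}}$ coincides with the full execution up to and including that call, and also touches row $J_i$.

Take a union bound over views and over strings of answers. The full execution, with true answers, touches a planted row with probability at most

$$r\,2^{d/4}(d+1)Q/N=o(1).$$

When it touches none, it coincides with $\mathcal R_\emptyset$, also with true answers.

*Step 3: the output rules act as decoders.* In $\mathcal R_\emptyset$ the test instances are independent of the training phase and of the remaining rows. Condition on the latter two. The test outcomes $(V,Z,A,F(X))$ are then independent and identically distributed. Moreover, each $F_i$ is a decoder of $V_i$, with the uniform tag serving as one of its coins.

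Let $\mathcal D$ be the set of distributions of $(V,Z,A,B)$ obtainable from decoders. The outcome space is finite and fixed. So with probability $1-o(1)$, the empirical distribution of the $d$ test outcomes is within $o(1)$ of $\mathcal D$. By steps 1 and 2, the same holds in the real experiment.

In the real experiment, with probability $1-o(1)$, the empirical distribution is also within $o(1)$ of the true distribution of $(V,Z,A,F(X))$. By averaging, (a) and (b) hold for all but an $o(1)$ fraction of the problems. ∎

**Theorem 4** *Fix a criterion, a value $c$, and $\epsilon>0$. For all large $d$ and every bootstrapper with budget $2^{d/2}$, there is a problem with classes of at most $2^d$ rules and $c^*\le c$ on which, with probability at least $1-\epsilon$, the output has cost at least $\alpha(c)-\epsilon$.*

*Proof.* Choose $I$ with $\mathrm{rel}(I)\le c$ and $\mathrm{opt}(I)\ge\alpha(c)-\epsilon/2$. Apply theorem 3 to a labeling that attains $\mathrm{rel}(I)$. Part (a) gives $c^*\le c$. Part (b), with a small enough tolerance, puts the cost of the output within $\epsilon/2$ of that of a fully independent labeling. ∎

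Since $\alpha$ is nondecreasing, it has at most countably many discontinuities. At every other value, theorems 2 and 4 match.

Theorem 3 also explains the need for seeds. Apply it to the example of section 3, with true label $Y=A_1=A_2$. The views are independent given the label, and the classes contain a perfect pair. Yet the bootstrapper's rules are nearly independent of $Y$ and of each other.

## 7 Criteria That Can Be Optimized Exactly

For linear criteria, the absence of a gap is a simple property of voting.

**Definition 6** *Voting is* lossless *for a linear criterion if, for every $T$, there is a distribution over tuples $(\psi_1,\dots,\psi_r)$ of deterministic decoders such that*

$$E\,\phi(z,\psi_1(p_1),\dots,\psi_r(p_r))\le\frac1T\sum_{t=1}^T\phi(z,a^t)$$

*for all $z$ and all $a^1,\dots,a^T\in\mathcal L^r$. Here $p_i$ is the tally of $a_i^1,\dots,a_i^T$.*

Such distributions are known as symmetric fractional polymorphisms. Their relation to linear programming, used in the next proof, is due to Kolmogorov et al. (2015).

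**Theorem 5** *Fix a linear criterion. If voting is lossless, then the algorithm of theorem 2 attains cost $c^*+2\epsilon$ on every problem. If it is not, there is an $\epsilon_0>0$ such that, for large $d$, no bootstrapper with budget $2^{d/2}$ attains cost $c^*+\epsilon_0$ with probability $1/2$ on every problem with classes of at most $2^d$ rules.*

*Proof.* Suppose voting is lossless, and take any sketch $I$. The probabilities $\Pr[A=a\mid v,z]$ and $\Pr[A_i=\ell\mid v_i]$ of precision independent labelings form a polytope with integer constraints. So $\mathrm{rel}(I)$ is attained at a rational point. Let $T$ be a common denominator.

For each $(v,z)$, list $T$ tuples with the frequencies $\Pr[A=a\mid v,z]$. The $i$th tally of this list depends only on $v_i$. Decoding the tallies gives expected cost at most $\mathrm{rel}(I)$, so $\mathrm{opt}(I)\le\mathrm{rel}(I)$. Hence $\alpha(c)\le c$, and theorem 2 applies.

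Suppose instead that the property fails for some $T$. By the minimax theorem, there is a distribution over $(z,a^1,\dots,a^T)$ under which every tuple of deterministic decoders violates the inequality on average. Let $I$ be the sketch formed by $z$ and the tallies, and let $A=a^t$ for uniform $t$. This labeling is precision independent. Randomized decoders are mixtures of deterministic ones, so $\mathrm{opt}(I)>\mathrm{rel}(I)$. Theorem 4 completes the proof. ∎

Three cases matter for agreement.

**Two labels.** Draw independent standard exponential variables $E_\ell$, and decode a tally $p$ as the label that maximizes $p_\ell/E_\ell$. Call this *weighted plurality*. It is the rounding of (Kleinberg and Tardos, 2002) in the form given by (Buchbinder et al., 2013).

Label $\ell$ wins with probability $p_\ell$. If $p_\ell,q_\ell>0$, it wins for both $p$ and $q$ with probability

$$\frac1{\sum_j\max(p_j/p_\ell,\,q_j/q_\ell)}\ \ge\ \frac{\min(p_\ell,q_\ell)}{\sum_j\max(p_j,q_j)} .$$

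Let $u=\frac12\|p-q\|_1$. Summing over $\ell$, the two decodings agree with probability at least $(1-u)/(1+u)\ge1-2u$. With two labels the decoder is a uniform threshold, and they agree with probability exactly $1-u$. In summary,

$$\Pr[\psi(p)\ne\psi(q)]\le\kappa\cdot\tfrac12\|p-q\|_1,\qquad
\kappa=\begin{cases}1&k=2\\2&k>2.\end{cases} \tag{2}$$

Any two labels with distributions $p$ and $q$ differ with probability at least $u$. So for two labels, voting is lossless for every weighted average of disagreements between views and with seeds.

**Three labels.** Here there is a gap, by an adaptation of an example in (Călinescu et al., 2000). Up to scaling, let the cost be $\Pr[A_1\ne A_2]+2\Pr[A_1\ne Z]$. Draw distinct labels $i,j$ uniformly, and set $V_1=i$, $V_2=\{i,j\}$, $Z=j$.

Let $A_1$ be uniform on the labels other than $i$. Let $A_2$ equal each of $i,j$ with probability $1/4$, and the third label with probability $1/2$. Under a maximal coupling this labeling is precision independent and costs $1/4+1=5/4$.

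Decoders do worse. A constant decoder for the first view pays $4/3$ for the seed term. A nonconstant deterministic one pays at least $1$ for that term. It also splits two of the three pairs $\{i,j\}$, so it pays at least $1/3$ for disagreement. Thus $\mathrm{opt}(I)\ge4/3$, and exact black-box optimization needs exponentially many calls.

**Abstention.** Allowing abstention at half price closes the gap for any number of labels, as it does on graphs (Gridchyn and Kolmogorov, 2013). Charge $1$ for two different proper labels, $1/2$ for a proper label against $\perp$, and nothing otherwise. In this case only, tallies and norms range over proper labels. The average charge between two lists with tallies $p,q$ is then at least $\frac12\|p-q\|_1$.

Define the *lead* of $\ell$ to be

$$\Lambda_\ell(p)=\max\Big(0,\ p_\ell-\sum_{j\ne\ell}p_j\Big).$$

At most one label has a positive lead. Predict that label if its lead exceeds a shared uniform threshold in $(0,1)$, and abstain otherwise. The expected charge is $\frac12\sum_\ell|\Lambda_\ell(p)-\Lambda_\ell(q)|$.

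If at most one term of the sum is nonzero, the sum is at most $\|p-q\|_1$. Otherwise some $\ell$ leads in $p$ and a different $j$ leads in $q$, and the sum is at most $(p_\ell-p_j)+(q_j-q_\ell)\le\|p-q\|_1$. A seed is a unanimous list and decodes to itself. So voting is lossless for every weighted average of these charges between views and with seeds.

## 8 From Agreement to Accuracy

We now introduce the true label $Y$. There are two views, rules do not abstain, and the seed $Z$ is a label or $\perp$. Neither view need determine $Y$.

**Definition 7** *The* minority probability *of a rule $F$ is*

$$\nu(F)=\min_{\rho:\mathcal L\to\mathcal L}\Pr[F\ne\rho(Y)].$$

*Disagreement* bounds error within $K$*, where $K\ge1$, if $\nu(F)\le K\Pr[F\ne G]$ for all rules $F$ on the first view and $G$ on the second.*

This is a close relative of the expansion condition of (Balcan et al., 2004). Several familiar assumptions imply it.

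View independence gives $K=1$, because $\Pr[F=G\mid Y=y]$ is then at most $\max_\ell\Pr[F=\ell\mid Y=y]$. For two labels, the proof of theorem 3 in (Abney, 2002) shows that weak rule dependence also gives $K=1$.

Next, suppose that within each class the joint distribution of the views is at least $\lambda$ times the product of its marginals, as in (Blum and Mansour, 2017). Disagreement is then at least $\lambda$ times its value under independence, so $K=1/\lambda$.

The same conclusion holds if the maximal correlation of the views within each class is at most $1-\lambda$. Within a class,

$$2\Pr[F\ne G]=v_F+v_G-2\,\mathrm{cov}+\|E\mathbf 1_F-E\mathbf 1_G\|_2^2,$$

where $v_F$, $v_G$ and $\mathrm{cov}$ are the variances and covariance of the label indicators, summed over labels. The assumption gives $2\,\mathrm{cov}\le(1-\lambda)(v_F+v_G)$.

**Definition 8** *The seed has* advantage *$\gamma$ if, for all labels $y\ne y'$,*

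$$\Pr[Y=y,Z=y]\ge\Pr[Y=y,Z=y']+\gamma .$$

The seed's errors may depend on both views in any way.

**Theorem 6** *Suppose that each view has an agnostic learner, that disagreement bounds error within $K$, and that the seed has advantage $\gamma$. Suppose that some $F^*\in\mathcal H_1$ and $G^*\in\mathcal H_2$ satisfy*

$$\Pr[F^*\ne Y]\le e,\qquad\Pr[F^*\ne G^*]\le\delta .$$

*Let $\Delta=\kappa K\delta+\epsilon$, with $\kappa$ as in (2), and assume $e+\Delta<\gamma$. Given these parameters, greedy voting with weighted plurality decoding finds, with probability at least $1-\beta$, a rule $F$ with*

$$\Pr[F\ne Y]\le\frac{\gamma\,\Delta}{\gamma-e-\Delta},$$

*and a rule $G$ whose error is at most twice this bound. It uses no labeled data. The number of calls and the overhead are polynomial in $k$, $K/\epsilon$ and $\log(1/\beta)$.*

*Proof.* Put $w=(\gamma-e)/\Delta>1$ and $\epsilon'=\epsilon/(7K)$. Give a pair of rules the score

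$$\Pr[F\ne G]+\frac{\Pr[F\ne Z]}{wK},$$

which lies in $[0,2]$.

Apply theorem 1 with accuracy $\epsilon'$ to the two statistics $1[a_1\ne a_2]$ and $1[a_1\ne z]$. Take the run that corresponds to $(F^*,G^*)$, and decode both views by weighted plurality with the same weights. By (1) and (2), the expected disagreement is at most $\kappa\Pr[A_1\ne A_2]\le\kappa(\delta+\epsilon')$. The expected value of $\Pr[F\ne Z]$ equals $\Pr[A_1\ne Z]$. So the expected score is at most

$$\kappa\delta+\frac{\Pr[F^*\ne Z]}{wK}+3\epsilon' .$$

By Markov's inequality, a draw of the weights scores at most $\epsilon'$ above its expectation with probability at least $\epsilon'/3$. Make $O(\log(2/\beta)/\epsilon')$ draws for every run, estimate all scores within $\epsilon'$, and keep the best pair $(F,G)$. Its score obeys the displayed bound with $6\epsilon'$ in place of $3\epsilon'$. Multiplying by $wK$ gives

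$$wK\Pr[F\ne G]+\Pr[F\ne Z]<w\Delta+\Pr[F^*\ne Z]\le\gamma+\Pr[Y\ne Z]. \tag{3}$$

Let $\rho$ attain $\nu(F)$, and let $n$ be the number of labels that $\rho$ moves. The seed's advantage gives $\Pr[\rho(Y)\ne Z]\ge\Pr[Y\ne Z]+n\gamma$. Since $\Pr[F\ne\rho(Y)]\le K\Pr[F\ne G]$, we have

$$\Pr[F\ne Z]\ge\Pr[Y\ne Z]+n\gamma-K\Pr[F\ne G].$$

Substituting in (3) yields

$$(w-1)K\Pr[F\ne G]+n\gamma<\gamma .$$

Therefore $n=0$, and $\rho$ is the identity. The error of $F$ is $\nu(F)\le K\Pr[F\ne G]<\gamma/(w-1)$, which is the stated bound. The error of $G$ exceeds that of $F$ by at most $\Pr[F\ne G]$. ∎

The proof uses definition 7 only for the pair that is output.

If both classes contain the target, then $e=\delta=0$. Any finite $K$ and any positive advantage then give error at most $2\epsilon$, for every $\epsilon\le\gamma/2$. This covers the example of section 4, where the maximal correlation is $1-1/160$ and $\gamma=.3$.

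The theorem also covers a single view with pairs of instances that should share a label, such as two occurrences of a word in one discourse. Suppose that $(X,Y)$ and $(X',Y)$ have the same distribution, that the seed is a rule on that view, and that $\nu(F)\le K\Pr[F(X)\ne F(X')]$ for every $F$. Present $(X,X')$ or $(X',X')$ as the two views, according to a fair coin. By the triangle inequality, definition 7 holds with $2K$. Taking $G^*=F^*$ gives $\delta=\frac12\Pr[F^*(X)\ne F^*(X')]$.

## 9 How Good the Seed Must Be

For two labels and $e=0$, theorem 6 requires $K\delta<\gamma$. At equality, bootstrapping can fail completely.

**Theorem 7** *Fix $K\ge2$, $0<\gamma<1/2$ and $\epsilon>0$. For all large $d$ and every bootstrapper with budget $2^{d/2}$, there is a two-label problem, with classes of at most $2^d$ rules, such that:*

*(a) disagreement bounds error within $K$, and the seed has advantage $\gamma$ and error $1/2-\gamma$;*

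*(b) the classes contain rules with $e=0$ and $\delta=\gamma/K$;*

*(c) with probability at least $1-\epsilon$, both output rules have error at least $1/2-\gamma-\epsilon$, even if the bootstrapper may request $d/4$ true labels of training instances.*

*Proof.* Put $\sigma=1/2-\gamma$ and $\eta=1/(2K)\le1/4$. Let $V_1$ be a fair sign, let $V_2=-V_1$ with probability $\eta$ and $V_2=V_1$ otherwise, and let $Z=V_1$. Given $V$, let each $A_i$ differ from $V_i$ with probability $\sigma$, and couple $A_1$ and $A_2$ maximally. This labeling is precision independent. Apply theorem 3, and set $Y=A_1$.

The seed has error $\sigma$ and advantage $(1-2\sigma)/2=\gamma$. The planted rules have $e=0$ and $\delta=\eta(1-2\sigma)=\gamma/K$. No prediction made from $V$ has error below $\sigma$, so theorem 3(b) gives (c).

It remains to verify definition 7. Fix $F$ and $G$, condition on $Y=y$, and count only disagreements on instances with $A_2=y$. These instances have the following conditional probabilities.

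| | $V_2=y$ | $V_2=-y$ |
|---|---|---|
| $V_1=y$ | $(1-\eta)(1-\sigma)$ | $\eta\sigma$ |
| $V_1=-y$ | $\eta\sigma$ | $(1-\eta)\sigma$ |

By theorem 3(a), $F$ and $G$ are independent within each cell. The distribution of $F$ depends only on the row, and that of $G$ only on the column. The counted disagreement is affine in the two column distributions, so for a lower bound we may take $G$ to be constant on each column.

Let $a$ be its value on the first column. Let $u$ and $u'$ be the probabilities that $F\ne a$ in the first and second rows. The minority probability of $F$ given $Y=y$ is at most

$$\mu=(1-\sigma)u+\sigma u'.$$

If $G=a$ on both columns, the disagreement is at least $(1-\eta)\mu\ge2\eta\mu$. Otherwise it is at least

$$\begin{aligned}
&(1-\eta)(1-\sigma)u+\eta\sigma(1-u)+\eta\sigma u'+(1-\eta)\sigma(1-u')\\
&\qquad\ge(1-2\eta)(1-\sigma)u+2\eta\sigma\ \ge\ 2\eta\mu,
\end{aligned}$$

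using $\sigma\le1-\sigma$ and $\eta\le1/4$. Averaging over $y$ gives $\nu(F)\le K\Pr[F\ne G]$. ∎

The obstacle is computational. By Hoeffding's inequality and a union bound, in almost all of these problems every unplanted row has label frequencies $p_{i,v}\pm o(1)$ within each planted tag set. Every pair other than the planted one therefore disagrees, up to $o(1)$, as often as independently drawn labels do. That is strictly more often than maximally coupled labels disagree. Exhaustive search for the best agreement would recover $Y$ exactly.

For weak seeds the transition is abrupt. If $K\delta\le.99\gamma$, theorem 6 gives error at most $100\gamma$, which vanishes with $\gamma$. If $K\delta=\gamma$, the error can remain near $1/2$.

## 10 Conclusion

We have characterized the worst-case power of black-box bootstrapping. With an agnostic learner for each view, greedy voting reproduces the profile of the best rules by a precision independent labeling. No efficient black-box method can in general do more than decode such a labeling. For two-label agreement, and for agreement with abstention at half price, decoding loses nothing. Bounds on error in terms of disagreement thereby become learning guarantees, under a condition on the seed that is tight in the two-label setting of theorem 7.

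The results have two limits. The algorithm competes with the rules that its learner can fit agnostically, so it is only as fast as that learner. The lower bounds concern black-box methods, and an algorithm that exploits the structure of a particular class may do better.
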